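\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\phi{\varphi}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{When is an aggregate of isotropic autoregressive fields isotropic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the aggregation of four nearest neighbors autoregressive fields on $\Z^2$ produces an isotropic correlation function $\rho$. The coefficient may have any law on $[0,\frac14)$, other than the point mass at $0$, for which the aggregated field has finite variance. Isotropy is never exact: on each circle, $\rho$ decreases strictly from the axes to the diagonals. It holds asymptotically if and only if $\log\rho(x)=o(|x|^{2/3})$, and the only other possible limiting angular profiles are proportional to $\exp(c\cos4\phi)$, $c>0$. Long memory is neither necessary nor sufficient for asymptotic isotropy. The asymptotic results extend to finite symmetric neighborhoods in $\Z^d$, $d\ge2$, with positive weights and isotropic second moments. There $2/3$ becomes $(2k-2)/(2k-1)$, where $2k$ is the order of the first anisotropic moment of the weights.
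\end{abstract}

\section{Introduction}

Since \cite{robinson78} and \cite{granger80}, it is known that a sum of many autoregressive processes with random coefficients can have long memory. The construction was carried over to random fields in \cite{lav06}. Its basic example on $\Z^2$ is the four nearest neighbors model of \cite{whittle54}, with a random coefficient $\theta<\frac14$. This example was considered in \cite{azomahou}, whose results were corrected in \cite{lav11}. When the density of $\theta$ behaves like $(\frac14-\theta)^\alpha$ near $\frac14$, with $0<\alpha<1$, the spectral density of the aggregated field is equivalent to a multiple of $|\lambda|^{2\alpha-2}$ at the origin. One then speaks of isotropic long memory. For densities of the same power type, \cite{ps16} obtain the scaling limits of the field and the radial asymptotics of its covariance.

The word isotropic has two meanings here. The autoregressive equation is invariant under the symmetries of the square, whereas the conclusions above involve all rotations. For a fixed coefficient, the covariance does not have the larger symmetry: it is the convolution square of a massive lattice Green function, and its exponential rate of decay depends on the direction. These functions are analysed in \cite{ms22}, who show that for a small mass $m$ the Euclidean form is recovered at large distances $R$ such that $Rm^3\to0$. Near-critical asymptotics for more general walks are developed in \cite{ls26}. Aggregation can thus create a symmetry that none of the components has. To our knowledge, this has been established only for mixing laws of power type, and it has not been asked which laws produce it.

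We answer this question for all nonnegative coefficients, assuming only that the coefficient is not almost surely zero and that the aggregated field has finite variance. Let $V(\eta)$ be the share of the variance that comes from the components with $1-4\theta\le\eta$. The correlation function is asymptotically isotropic if and only if $\eta\log V(\eta)\to0$ as $\eta\to0$, and its anisotropy is bounded if and only if $\eta\log V(\eta)$ stays bounded. It has a limiting angular profile if and only if $\eta\log V(\eta)$ has a finite limit. The threshold lies far inside the short memory range, yet some long memory aggregates have unbounded anisotropy. The condition $Rm^3\to0$ of \cite{ms22} suggests the position of the threshold for regular mixing laws. Our main task is to prove it, together with its converses, without any regularity of the law.

Section \ref{aggreg} sets out the aggregation scheme. Section \ref{four} treats the four nearest neighbors model. It contains a non-asymptotic inequality, the classification just described, and the exact size of the anisotropy for the laws of \cite{lav11}. In Section \ref{general} the classification is proved for general neighborhoods and dimensions. The technical estimates are in the appendix.

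\section{Aggregated fields and their correlation function}\label{aggreg}

Let $d\ge2$ and let $|\cdot|$ be the Euclidean norm. A weighted neighborhood is described by a symmetric random vector $S$ in $\Z^d$. We assume that its support is finite and generates $\Z^d$, and that $E(\xi\cdot S)^2=\kappa|\xi|^2$ for some $\kappa>0$. Put $QX_x=\sum_zP(S=z)X_{x+z}$. For $0\le a<1$ and a white noise $W$ of unit variance, the equation
\begin{equation}\label{ar}
X_x-a\,QX_x=W_x,\qquad x\in\Z^d,
\end{equation}
has a stationary solution with covariance
\[
r_a(x)=(1-aQ)^{-2}(0,x)=\sum_{n\ge0}(n+1)a^nQ^n(0,x).
\]
In particular $1\le r_a(0)\le(1-a)^{-2}$. Let $p_t(x)=e^{-t(1-Q)}(0,x)$ be the kernel of the continuous time random walk with steps $S$. For $a>0$ we have $1-aQ=a(s+1-Q)$ with $s=(1-a)/a$, and therefore
\begin{equation}\label{heat}
r_a(x)=a^{-2}\int_0^\infty te^{-st}p_t(x)\,dt .
\end{equation}

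Now let $a$ be random in $[0,1)$ and independent of the noise. Throughout the paper we assume that
\begin{equation}\label{ass}
P(a>0)>0\qquad\text{and}\qquad E\,r_a(0)<\infty .
\end{equation}
When $d=2$, the variance $r_a(0)$ is of the exact order $(1-a)^{-1}$, so the second condition reads $E(1-a)^{-1}<\infty$. The sum of $N$ independent copies of $X$, divided by $\sqrt N$, converges to the aggregated field, which is the centered Gaussian field with covariance $r=E\,r_a$ (see \citealp{lav11}, Section 2). By \eqref{heat},
\begin{equation}\label{mix}
r(x)=\int_0^\infty g(t)p_t(x)\,dt+P(a=0)\mathbf 1_{x=0},\qquad g(t)=t\,E\big[a^{-2}e^{-st};\,a>0\big].
\end{equation}

The correlation functions $\rho=r/r(0)$ and $\rho_a=r_a/r_a(0)$ are related by
\[
\rho(x)=\int\rho_a(x)\,\nu(da),\qquad \nu(da)=\frac{r_a(0)}{r(0)}\,P(da).
\]
Note that $\rho>0$ everywhere. The probability $\nu$ describes how the variance is shared among the components, and we set
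\[
V(\eta)=\nu(1-a\le\eta),\qquad\eta>0 .
\]
We measure the anisotropy of the aggregated field at large distances by
\[
\mathcal A=\limsup_{|x|=|y|\to\infty}\ \log\frac{\rho(x)}{\rho(y)}\in[0,\infty],
\]
where $x,y$ range over $\Z^d$. The field is called \emph{asymptotically isotropic} if $\mathcal A=0$. Equivalently, $\rho(x)$ is asymptotically equivalent to some function of $|x|$.

\section{The four nearest neighbors model}\label{four}

In this section $d=2$ and $S$ is uniform on the four neighbors of the origin. Then \eqref{ar} is the model of \cite{lav11} with $\theta=a/4$, and
\[
p_t(x)=e^{-t}I_{x_1}(t/2)\,I_{x_2}(t/2),
\]
where $I_n$ is the modified Bessel function. Let $\phi_x$ be the polar angle of $x$. The quantity $\cos4\phi_x=1-8x_1^2x_2^2/|x|^4$ decreases from $1$ on the axes to $-1$ on the diagonals.

\begin{lem}\label{lem1}
Let $t>0$ and let $x,y\in\Z^2$ satisfy $|x|=|y|=R>0$ and $\cos4\phi_x>\cos4\phi_y$. Then
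\[
0<\log\frac{p_t(x)}{p_t(y)}\le\frac1{R^2}\Big(3+\log\frac{p_t(0)}{p_t(x)}\Big)^3 .
\]
\end{lem}

The proof is in Appendix \ref{appA}. Both inequalities survive aggregation, whatever the law of $\theta$.

\begin{theo}\label{th1}
Assume \eqref{ass}. If $x,y\in\Z^2$ satisfy $|x|=|y|=R>0$ and $\cos4\phi_x>\cos4\phi_y$, then
\begin{equation}\label{universal}
0<\log\frac{\rho(x)}{\rho(y)}\le\frac{\big(3-\log\rho(x)\big)^3}{R^2}.
\end{equation}
In particular $\rho(5,0)>\rho(3,4)$, so $\rho$ is never a function of $|x|$ alone.
\end{theo}

\begin{proof}
Let $\pi$ be the probability $g(t)p_t(x)dt/r(x)$ on $(0,\infty)$. By \eqref{mix},
\[
\frac{\rho(y)}{\rho(x)}=\int\frac{p_t(y)}{p_t(x)}\,\pi(dt),\qquad \int\frac{p_t(0)}{p_t(x)}\,\pi(dt)\le\frac1{\rho(x)} .
\]
The first integral is less than $1$ by Lemma \ref{lem1}. By Jensen's inequality and the same lemma,
\[
\log\frac{\rho(x)}{\rho(y)}\le\frac1{R^2}\int\Big(3+\log\frac{p_t(0)}{p_t(x)}\Big)^3\pi(dt).
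\]
Since $p_t(0)\ge p_t(x)$ and $u\mapsto(3+\log u)^3$ is increasing and concave on $[1,\infty)$, a second use of Jensen's inequality gives \eqref{universal}.
\end{proof}

By \eqref{universal}, the field is asymptotically isotropic if $\log\rho(x)=o(|x|^{2/3})$. The next theorem shows that this condition is also necessary, translates it in terms of the mixing law, and describes what happens at the threshold.

\begin{theo}\label{th2}
Assume \eqref{ass} and let $\bar b=\limsup_{\eta\to0}\eta\log(1/V(\eta))\in[0,\infty]$.
\begin{itemize}
\item[(i)] We have $\frac1{18}\,\bar b\le\mathcal A\le\frac9{16}\,\bar b$.
\item[(ii)] For each $b\in[0,\infty)$, the following properties are equivalent:
\begin{itemize}
\item[(a)] $\eta\log(1/V(\eta))\to b$ as $\eta\to0$;
\item[(b)] $|x|^{-2/3}\log(1/\rho(x))\to3b^{1/3}$ as $|x|\to\infty$;
\item[(c)] $\log\dfrac{\rho(x)}{\rho(y)}-\dfrac b{12}(\cos4\phi_x-\cos4\phi_y)\to0$ as $|x|=|y|\to\infty$.
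\end{itemize}
In particular, the field is asymptotically isotropic if and only if $\log\rho(x)=o(|x|^{2/3})$.
\item[(iii)] If $\rho(nu)/\rho(nv)$ has a finite limit as $n\to\infty$ for all $u,v\in\Z^2$ with $|u|=|v|$, then (a), (b) and (c) hold for some $b\in[0,\infty)$.
\end{itemize}
\end{theo}

This is a special case of Theorem \ref{th3} below. For example, if the density of $\theta$ is proportional to $\exp(-b/(1-4\theta))$, then (a) holds, and on large circles $\rho$ is asymptotically proportional to the von Mises profile $\exp(\frac b{12}\cos4\phi)$. The right side of \eqref{universal} then tends to $27b$, so that bound is attained up to a constant factor.

For the laws considered in \cite{lav11}, the anisotropy can be computed exactly at leading order.

\begin{prop}\label{prop1}
Suppose that $\theta$ has the density $\Phi(u)(\frac14-u)^\alpha$ on $[0,\frac14)$, where $\alpha>0$ and $\Phi$ is bounded, continuous at $\frac14$, with $\Phi(\frac14)>0$. Then, as $|x|=|y|=R\to\infty$,
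\[
\frac{\rho(x)}{\rho(y)}=1+\frac{\alpha(\alpha+1)(\alpha+2)}{12R^2}(\cos4\phi_x-\cos4\phi_y)+o(R^{-2}).
\]
\end{prop}

The proof is in Appendix \ref{appC}. A correction of the form $R^{-2}\cos4\phi$ is classical for the potential kernel of the simple random walk, see \cite{fu96}.

\begin{rem}\label{remLM}
Long memory is neither necessary nor sufficient for asymptotic isotropy. Proposition \ref{prop1} covers the short memory case $\alpha>1$. More generally, since $V(\eta)\ge P(1-4\theta\le\eta)/r(0)$, the field is asymptotically isotropic as soon as $\eta\log P(1-4\theta\le\eta)\to0$.

Conversely, fix $0<\alpha<1$ and put $\eta_1=\frac12$, $\eta_{j+1}=\exp(-\eta_j^{-2})$. Give $1-4\theta$ a density proportional to $\eta^\alpha$ on $\bigcup_j[\eta_j,2\eta_j]$, and zero elsewhere. This law has the form of Proposition \ref{prop1}, except that $\Phi$ is not continuous at $\frac14$. Condition \eqref{ass} holds, and the field has long memory because $\sum_xr(x)=E(1-4\theta)^{-2}=\infty$. But $V(\eta_j)\le C\eta_{j+1}^\alpha$, so $\bar b=\infty$. The ratio of the correlations at two equidistant points is therefore unbounded.
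\end{rem}

\begin{rem}
These distinctions cannot be read from the angular behavior of the spectral density $f$ at the origin. Indeed, $f(\lambda)$ is proportional to $E(1-a+aD(\lambda))^{-2}$, where $D(\lambda)=1-\frac12(\cos\lambda_1+\cos\lambda_2)\sim|\lambda|^2/4$. Hence $f(\lambda)/f(\lambda')$ lies between $1$ and $(D(\lambda')/D(\lambda))^2$, and it tends to $1$ as $|\lambda|=|\lambda'|\to0$ for every mixing law.
\end{rem}

\begin{rem}
Negative coefficients do not restore exact isotropy. We have $r_{-a}(x)=(-1)^{x_1+x_2}r_a(x)$, so on the circles where $|x|^2$ is even the covariance depends only on the law of $|\theta|$. If this law satisfies \eqref{ass}, then Theorem \ref{th1} applies on these circles, and $\rho(10,0)>\rho(6,8)$.
\end{rem}

\section{General neighborhoods}\label{general}

We return to the setting of Section \ref{aggreg}. Put $M_j(\xi)=E(\xi\cdot S)^j$, and let $k\ge2$ be the least integer such that $M_{2k}$ is not constant on the unit sphere. Such an integer exists, because $M_{2j}^{1/2j}$ converges to the support function of a polytope. Define
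\[
q=2k-1,\qquad\gamma=1-\frac1q,\qquad K=(q-1)\Big(\frac2\kappa\Big)^{k-1},\qquad h(x)=\frac{M_{2k}(x/|x|)}{(2k)!\,\kappa},\qquad\Omega=\max h-\min h>0 .
\]
The mass of the component with coefficient $a$ is
\[
m=\sqrt{2s/\kappa}=\sqrt{2(1-a)/(\kappa a)}\in(0,\infty].
\]
We regard $m$ as a function of $a$, so that $\{m\le\delta\}$ is a set of coefficients.

\begin{lem}\label{lem2}
For each $\eps\in(0,1)$ there are positive constants $m_0$, $R_0$, $C$ such that the following holds whenever $|x|=|y|=R\ge R_0$.
\begin{itemize}
\item[(i)] For all $a$, we have $\rho_a(x)\le R^Ce^{-(1-\eps)\min(m,m_0)R}$. If $m\le m_0$, then $\rho_a(x)\ge R^{-C}e^{-(1+\eps)mR}$.
\item[(ii)] If $m\le m_0$, then
\[
\Big|\log\frac{\rho_a(x)}{\rho_a(y)}-Rm^q\big(h(x)-h(y)\big)\Big|\le\eps\,(1+Rm^q).
\]
\end{itemize}
\end{lem}

\begin{lem}\label{lem3}
Assume \eqref{ass}. If $V(\eta)=0$ for some $\eta>0$, then $\rho$ decays exponentially, and there are $u,v\in\Z^d$ with $|u|=|v|$ such that $\rho(nu)/\rho(nv)\to\infty$.
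\end{lem}

These lemmas are proved in Appendix \ref{appB}. They are of the same kind as the Green function asymptotics of \cite{ms22} and \cite{ls26}, and we include proofs in order to have them in exactly this uniform form.

\begin{theo}\label{th3}
Let $S$ be as in Section \ref{aggreg}, assume \eqref{ass}, and let $\bar b=\limsup_{\eta\to0}\eta^{k-1}\log(1/V(\eta))$.
\begin{itemize}
\item[(i)] We have $q^{-1}K\Omega\,\bar b\le\mathcal A\le\gamma^{-q}K\Omega\,\bar b$.
\item[(ii)] For each $b\in[0,\infty)$, the following properties are equivalent:
\begin{itemize}
\item[(a)] $\eta^{k-1}\log(1/V(\eta))\to b$ as $\eta\to0$;
\item[(b)] $|x|^{-\gamma}\log(1/\rho(x))\to\gamma^{-1}(Kb)^{1/q}$ as $|x|\to\infty$;
\item[(c)] $\log\big(\rho(x)/\rho(y)\big)-Kb\,\big(h(x)-h(y)\big)\to0$ as $|x|=|y|\to\infty$.
\end{itemize}
\item[(iii)] If $\rho(nu)/\rho(nv)$ has a finite limit for all $u,v\in\Z^d$ with $|u|=|v|$, then (a), (b) and (c) hold for some $b\in[0,\infty)$.
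\end{itemize}
\end{theo}

For four nearest neighbors, $\kappa=\frac12$, $k=2$, $K=8$ and $h(x)=(3+\cos4\phi_x)/96$, which gives Theorem \ref{th2}.

\begin{proof}
If $V$ vanishes somewhere, then by Lemma \ref{lem3} we have $\bar b=\mathcal A=\infty$, and (a), (b), (c) and the hypothesis of (iii) all fail. So we assume $V>0$. Put
\[
\psi(\delta)=-\log\nu(m\le\delta),\qquad\ell(R)=-\log\int e^{-mR}d\nu,\qquad\pi_x(da)=\frac{\rho_a(x)}{\rho(x)}\,\nu(da).
\]
The probability $\pi_x$ tells which components account for the correlation at $x$. Since $m^2\sim2(1-a)/\kappa$ as $a\to1$,
\begin{equation}\label{psi}
\limsup_{\delta\to0}\,(q-1)\delta^{q-1}\psi(\delta)=K\bar b,
\end{equation}
and (a) holds if and only if $(q-1)\delta^{q-1}\psi(\delta)\to Kb$.

\medskip\noindent\emph{Step 1: preliminaries.}
The function $\ell$ is nonnegative, nondecreasing and concave. Hence $\ell((1-\eps)R)\ge(1-\eps)\ell(R)$ and $\ell((1+\eps)R)\le(1+\eps)\ell(R)$. Moreover
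\begin{equation}\label{abel}
\ell(R)\le\psi(\delta)+\delta R\qquad\text{for all }\delta>0,
\end{equation}
so $\ell(R)=o(R)$. We integrate Lemma \ref{lem2}(i) against $\nu$. The masses $m>m_0$ contribute exponentially small terms, which are negligible. Thus for each $\eps>0$ and all large $R=|x|$,
\begin{equation}\label{rough}
|\log\rho(x)+\ell(R)|\le\eps\,\ell(R)+C_\eps\log R .
\end{equation}
In particular $\rho(x)=e^{-o(R)}$, and Lemma \ref{lem2}(i) gives
\begin{equation}\label{small}
\pi_x(m>\delta)\to0\quad\text{as }|x|\to\infty,\quad\text{for each fixed }\delta>0 .
\end{equation}
We shall also use the following comparison. If $B$ is a set of coefficients such that $\pi_x(B)$ and $\pi_y(B)$ tend to $1$, then
\begin{equation}\label{compare}
\inf_{a\in B}\log\frac{\rho_a(x)}{\rho_a(y)}-o(1)\le\log\frac{\rho(x)}{\rho(y)}\le\sup_{a\in B}\log\frac{\rho_a(x)}{\rho_a(y)}+o(1).
\end{equation}
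This follows from $\rho(x)\pi_x(B)=\int_B\rho_a(x)\,d\nu$ and the same identity at $y$.

\medskip\noindent\emph{Step 2: the upper bound in (i).}
Suppose that $\bar b<\infty$. Taking $\delta=zR^{-1/q}$ in \eqref{abel} and using \eqref{psi}, we get
\begin{equation}\label{cbar}
\limsup_{R\to\infty}\frac{\ell(R)}{R^\gamma}\le\inf_{z>0}\Big(\frac{K\bar b}{(q-1)z^{q-1}}+z\Big)=\frac{(K\bar b)^{1/q}}\gamma .
\end{equation}
Let $z$ exceed the right side. By Lemma \ref{lem2}(i) and \eqref{rough}, with $\eps$ small enough,
\[
\pi_x(m>zR^{-1/q})\le R^Ce^{-(1-\eps)zR^\gamma}/\rho(x)\to0\qquad\text{as }R=|x|\to\infty .
\]
Then \eqref{compare} with $B=\{m\le zR^{-1/q}\}$ and Lemma \ref{lem2}(ii) give $\mathcal A\le\Omega z^q$. Letting $z$ decrease to the right side of \eqref{cbar} proves the upper bound.

\medskip\noindent\emph{Step 3: the lower bound in (i).}
Fix nonzero $u,v\in\Z^d$ with $|u|=|v|$ and $\Delta=h(u)-h(v)>0$. We show that
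\begin{equation}\label{pair}
q^{-1}K\Delta\,\bar b\le A:=\max\Big(0,\ \limsup_{n\to\infty}\log\frac{\rho(nu)}{\rho(nv)}\Big).
\end{equation}
Since rational points are dense in the unit sphere, $\Delta$ can be taken arbitrarily close to $\Omega$, so \eqref{pair} implies the lower bound.

We may assume $A<\infty$. Fix $z>0$ with $\Delta z^q>A$, and write $R=n|v|$ and $\delta_n=zR^{-1/q}$. Choose $\eps<\Delta$ so small that $(\Delta-\eps)z^q-\eps>A$. By Lemma \ref{lem2}(ii),
\[
\frac{\rho(nu)}{\rho(nv)}=\int\frac{\rho_a(nu)}{\rho_a(nv)}\,\pi_{nv}(da)\ge e^{(\Delta-\eps)z^q-\eps}\,\pi_{nv}(\delta_n<m\le m_0),
\]
where the integral is over $a>0$. The last probability therefore stays away from $1$. With \eqref{small}, we obtain a constant $c>0$ such that
\begin{equation}\label{positive}
\pi_{nv}(m\le\delta_n)\ge c\qquad\text{for all large }n .
\end{equation}

Next we show that \eqref{positive} limits the decay of $\rho$. Let $n\le n'\le2n$ and $R'=n'|v|$. By Lemma \ref{lem2}(i), uniformly for $m\le\delta_n$,
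\[
\log\frac{\rho_a(n'v)}{\rho_a(nv)}=-m(R'-R)+o(R^\gamma)\ge-\delta_n(R'-R)-o(R^\gamma).
\]
Integrating over $\{m\le\delta_n\}$ and using \eqref{positive} gives
\[
\rho(n'v)\ge c\,\rho(nv)\exp\big(-\delta_n(R'-R)-o(R^\gamma)\big).
\]
Put $d_n=-R^{-\gamma}\log\rho(nv)\ge0$. Fix $\tau\in(0,1)$ and, for large $n'$, take $n=\lceil n'/(1+\tau)\rceil<n'$. The last inequality becomes
\[
d_{n'}\le\big((1+\tau)^{-\gamma}+o(1)\big)\big(d_n+\tau z+o(1)\big).
\]
By induction the sequence $(d_n)$ is bounded, and then $\limsup d_n\le\tau z/((1+\tau)^\gamma-1)$. Letting $\tau\to0$ gives $\limsup d_n\le z/\gamma$.

Finally, $\rho_a\le1$ and \eqref{positive} imply $\nu(m\le\delta_n)\ge c\,\rho(nv)$. Hence $\psi(\delta_n)\le(z/\gamma+o(1))R^\gamma$, that is,
\[
(q-1)\delta_n^{q-1}\psi(\delta_n)\le qz^q+o(1).
\]
As $\psi$ is monotone and $\delta_{n+1}/\delta_n\to1$, \eqref{psi} yields $K\bar b\le qz^q$. Letting $\Delta z^q$ decrease to $A$ proves \eqref{pair}.

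\medskip\noindent\emph{Step 4: concentration of the mass.}
Suppose that $R_j\to\infty$ and that $\ell(wR_j)/R_j^\gamma$ converges to a finite limit $\Lambda(w)$ for every $w>0$. The function $\Lambda$ is concave. Let $w$ be a point where it is differentiable, and let $|x_j|=|y_j|\sim wR_j$. We claim that
\begin{equation}\label{profile}
\log\frac{\rho(x_j)}{\rho(y_j)}=w\,\Lambda'(w)^q\,\big(h(x_j)-h(y_j)\big)+o(1).
\end{equation}
Put $Y=mR_j^{1/q}$, so that $mR_j=YR_j^\gamma$, and fix $\zeta>0$. By \eqref{rough}, $R_j^{-\gamma}\log\rho(x_j)\to-\Lambda(w)$. For any $w'<w$, Lemma \ref{lem2}(i) gives $m_0$ and $C$ such that $\rho_a(x_j)\le R_j^Ce^{-w'mR_j}$ for $m\le m_0$ and large $j$. For $0<\tau<w'$, bound the indicator of $\{\pm(Y-\Lambda'(w))>\zeta\}$ by $\exp\big(\tau R_j^\gamma(\pm(Y-\Lambda'(w))-\zeta)\big)$. This gives
\[
\limsup_j R_j^{-\gamma}\log\pi_{x_j}\big(\pm(Y-\Lambda'(w))>\zeta,\ m\le m_0\big)\le\Lambda(w)-\Lambda(w'\mp\tau)\mp\tau\Lambda'(w)-\tau\zeta .
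\]
At $w'=w$ the right side is $-\tau\zeta+o(\tau)$. It is therefore negative if we first take $\tau$ small and then $w'$ close to $w$. Together with \eqref{small}, this shows that $\pi_{x_j}(|Y-\Lambda'(w)|\le\zeta)\to1$, and the same holds for $y_j$. Since $|x_j|m^q=(w+o(1))Y^q$, the claim follows from \eqref{compare} and Lemma \ref{lem2}(ii), on letting $\zeta\to0$.

\medskip\noindent\emph{Step 5: proof of (ii) and (iii).}
By \eqref{rough}, property (b) is equivalent to
\begin{equation}\label{ell}
R^{-\gamma}\ell(R)\to\gamma^{-1}(Kb)^{1/q}.
\end{equation}
For $b>0$, de Bruijn's Tauberian theorem (\citealp{bgt}, Theorem 4.12.9), applied to the law of $m$ under $\nu$ restricted to $(0,\infty)$, states that \eqref{ell} is equivalent to $(q-1)\delta^{q-1}\psi(\delta)\to Kb$. This is (a). For $b=0$, (a) implies \eqref{ell} by \eqref{cbar}, and the converse follows from $e^{-\ell(R)}\le e^{-\psi(\delta)}+e^{-\delta R}$ with $\delta=R^{-1/q}$. So (a) and (b) are equivalent.

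If \eqref{ell} holds, then Step 4 applies to every sequence $R_j\to\infty$, with $\Lambda(w)=\gamma^{-1}(Kb)^{1/q}w^\gamma$. Since $\Lambda'(1)^q=Kb$, \eqref{profile} gives (c).

Now assume the hypothesis of (iii). Fix $u,v$ as in Step 3 and let $A_0$ be the limit of $\log(\rho(nu)/\rho(nv))$, which is finite because $u$ and $v$ can be exchanged. By \eqref{pair} we have $\bar b<\infty$, so $\ell(R)=O(R^\gamma)$ by \eqref{cbar}. The functions $w\mapsto\ell(wR)/R^\gamma$ are concave and locally uniformly bounded as $R\to\infty$. Hence every sequence tending to infinity has a subsequence $(R_j)$ along which they converge to a concave function $\Lambda$, with $0\le\Lambda(w)\le Cw^\gamma$.

Apply \eqref{profile} to $x_j=n_ju$ and $y_j=n_jv$, where $n_j=\lfloor wR_j/|u|\rfloor$. We obtain $w\Lambda'(w)^q\Delta=A_0$ for almost every $w$. In particular $A_0\ge0$. Since $\Lambda(0+)=0$, integration gives
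\[
\Lambda(w)=\gamma^{-1}(A_0/\Delta)^{1/q}w^\gamma .
\]
This limit does not depend on the subsequence, so \eqref{ell} holds with $Kb=A_0/\Delta$. This proves (iii). It also proves that (c) implies (b), since (c) gives $A_0=Kb\Delta$.
\end{proof}

\begin{rem}
The threshold and the preferred directions depend on the weights. For the eight nearest neighbors in $\Z^2$ with equal weights, $M_4(\xi)=\frac34|\xi|^4+\frac32\xi_1^2\xi_2^2$. The threshold exponent is still $2/3$, but the limiting profile now favors the diagonals. With weight $\frac15$ on each axial neighbor and $\frac1{20}$ on each diagonal neighbor, as in the usual nine-point Laplacian,
\[
M_4(\xi)=\tfrac35|\xi|^4,\qquad M_6(\xi)=\tfrac35|\xi|^6+\tfrac65\xi_1^2\xi_2^2|\xi|^2 .
\]
So $k=3$, and the aggregated field is asymptotically isotropic if and only if $\log\rho(x)=o(|x|^{4/5})$.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem1}}\label{appA}

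Put $\tau=t/2$ and $F(n)=\log(I_0(\tau)/I_n(\tau))$ for real $n\ge0$. Let
\[
U(x)=\log\frac{p_t(0)}{p_t(x)}=F(|x_1|)+F(|x_2|),\qquad D=U(y)-U(x)=\log\frac{p_t(x)}{p_t(y)} .
\]
The function $v\mapsto I_{\sqrt v}(\tau)/I_0(\tau)$ is the Laplace transform of a probability on $(0,\infty)$, the Hartman--Watson law (\citealp{hw74}; \citealp{yor80}). This law is not a point mass, since $I_n(\tau)\ge(\tau/2)^n/n!$. Therefore $v\mapsto F(\sqrt v)$ is increasing and strictly concave, and it vanishes at $0$. The pairs $(x_1^2,x_2^2)$ and $(y_1^2,y_2^2)$ have the same sum, and the first has the smaller product. Hence $D>0$. Moreover $U(y)\le2F(R)\le2U(x)$, so $D\le U(x)$. This proves the upper bound when $U(x)\ge R$, because then $U(x)\le U(x)^3/R^2$.

Suppose now that $U(x)<R$. We use the inequalities of \cite{amos74}: for $j\ge0$,
\[
\frac{j+\frac12+\sqrt{\tau^2+(j+\frac12)^2}}\tau\le\frac{I_j(\tau)}{I_{j+1}(\tau)}\le\frac{j+\frac12+\sqrt{\tau^2+(j+\frac32)^2}}\tau .
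\]
The two square roots differ by at most $(j+1)/\tau$. Taking logarithms,
\[
\arsinh\frac{j+\frac12}\tau\le F(j+1)-F(j)\le\frac{j+\frac12}\tau+\frac{j+1}{\tau^2}.
\]
Let $J(v)=\int_0^v\arsinh u\,du$. Summing over $j<n$ and using the concavity of $\arsinh$, we get for integers $n\ge0$
\[
\tau J(n/\tau)\le F(n)\le\frac{n^2}{2\tau}+\frac{n^2}{\tau^2}.
\]
Since $J(v)/v^2$ is decreasing, it follows that $U(x)\ge\tau J(R/\tau)$. Since $J(v)\ge v^2/2-v^4/24$, we deduce
\begin{equation}\label{Dbound}
D\le\frac{R^2}{\tau^2}+\frac{R^4}{24\tau^3}=\frac1{R^2}\Big[\Big(\frac{R^2}\tau\Big)^2+\frac1{24}\Big(\frac{R^2}\tau\Big)^3\Big].
\end{equation}
Put $v=R/\tau$. The assumption $U(x)<R$ gives $J(v)/v<1$. As $J(v)/v$ is increasing and $J(3)>3.29$, we have $v<3$. Then $J(v)\ge v^2J(3)/9$, whence $R^2/\tau\le2.8\,U(x)$. The bracket in \eqref{Dbound} is thus at most $8U(x)^2+U(x)^3\le(3+U(x))^3$. \qed

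\section{Proofs of Lemmas \ref{lem2} and \ref{lem3}}\label{appB}

Let $G(\xi)=Ee^{\xi\cdot S}-1=\frac\kappa2|\xi|^2+O(|\xi|^4)$. This function is strictly convex and superlinear, with positive definite Hessian. Let $G^*$ be its Legendre transform. Markov's inequality and \eqref{heat} give
\begin{equation}\label{chernoff}
p_t(x)\le e^{tG(\xi)-\xi\cdot x},\qquad r_a(x)\le\frac{e^{-\xi\cdot x}}{(1-a-aG(\xi))^2}\quad\text{if }G(\xi)<s .
\end{equation}
We also need the classical local large deviation formula, which goes back to \cite{richter57}. As $t\to\infty$ with $x/t$ bounded, and with $\xi$ defined by $\nabla G(\xi)=x/t$,
\begin{equation}\label{local}
p_t(x)\sim(2\pi t)^{-d/2}\big(\det\nabla^2G(\xi)\big)^{-1/2}e^{-tG^*(x/t)} .
\end{equation}
To check it, write by Fourier inversion
\[
p_t(x)=\frac{e^{-tG^*(x/t)}}{(2\pi)^d}\int_{[-\pi,\pi]^d}\exp\Big(t\big[G(\xi+i\lambda)-G(\xi)-i\lambda\cdot\nabla G(\xi)\big]\Big)d\lambda .
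\]
The real part of the bracket is $-E[e^{\xi\cdot S}(1-\cos\lambda\cdot S)]\le-c|\lambda|^2$, because the support of $S$ generates $\Z^d$. Replacing $\lambda$ by $\lambda/\sqrt t$, we get \eqref{local} by dominated convergence.

\medskip\noindent\emph{Proof of Lemma \ref{lem2}(i).}
If $m\ge1/R$, then $(1-a)^{-1}=1+1/s\le CR^2$. Take $\xi=(1-\eps)\min(m,m_0)\,x/R$. For $m_0$ small we have $G(\xi)\le(1-\eps)s$, and \eqref{chernoff} gives the upper bound. If $m<1/R$, the upper bound follows from $\rho_a\le1$.

For the lower bound, let first $1/R\le m\le m_0$, and put $t_0=R/(\kappa m)\le R^2/\kappa$. Then $st_0=R^2/(2\kappa t_0)=mR/2$. For $m_0$ small and $t\in[t_0,t_0+1]$, we have $tG^*(x/t)\le(1+\eps)mR/2$. Restricting \eqref{heat} to this interval and using \eqref{local}, we get $r_a(x)\ge cR^{-d}e^{-(1+\eps)mR}$. This suffices, since $r_a(0)\le CR^4$.

If $m<1/R$, then \eqref{local} gives $p_t(x)\ge cp_t(0)$ for $t\ge R^2$, and also $T:=\int_{R^2}^\infty te^{-st}p_t(0)\,dt\ge cR^{-d}$. Hence $\rho_a(x)\ge cT/(R^4+T)\ge R^{-C}$. \qed

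\medskip\noindent\emph{Proof of Lemma \ref{lem2}(ii).}
Let $v,v'$ be small vectors of equal norm. Choose an orthogonal map $O$ with $Ov=v'$, and let $\nabla G(\xi)=v$, so that $\xi=v/\kappa+O(|v|^3)$. The odd moments of $S$ vanish and those of order less than $2k$ are radial. Therefore
\[
G^*(v')-G^*(v)\ge G(\xi)-G(O\xi)=|v|\,(|v|/\kappa)^q\big(h(v)-h(v')\big)+O(|v|^{2k+2}).
\]
Exchanging $v$ and $v'$ gives the reverse inequality, up to the same error. With \eqref{local}, it follows that as $R\to\infty$ and $R/t\to0$,
\begin{equation}\label{ratio}
\log\frac{p_t(x)}{p_t(y)}=R\Big(\frac R{\kappa t}\Big)^q\big(h(x)-h(y)+o(1)\big)+o(1).
\end{equation}

It is enough to prove (ii) along sequences with $R\to\infty$ and $m\to0$. We find an interval of times that carries a fraction $1-o(1)$ of the integral \eqref{heat}, both at $x$ and at $y$, and we apply \eqref{ratio} on that interval. By (i), the whole integral is at least $R^{-C}e^{-(1+\eps')mR}$ for any fixed $\eps'>0$. Passing to subsequences, there are two cases.

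Suppose that $mR\le R^{1/8}$, so that $Rm^q\to0$. By \eqref{chernoff} with $\xi=\kappa^{-1}R^{-3/2}x$, we have $p_t(x)\le e^{-\sqrt R/(3\kappa)}$ for $t\le R^{3/2}$. These times are thus negligible. On $[R^{3/2},\infty)$, the right side of \eqref{ratio} tends to $0$ uniformly, as required.

Suppose that $mR>R^{1/8}$, and fix $\delta\in(0,1)$. For fixed $\beta>0$, \eqref{chernoff} with $\xi=\beta m\,x/R$ gives, for $t=\tau t_0$,
\[
e^{-st}p_t(x)\le\exp\Big(-mR\Big[\beta+\frac\tau2\big(1-\beta^2+o(1)\big)\Big]\Big),
\]
where the $o(1)$ does not depend on $\tau$. Take $\beta=1/(1+\delta)$ for $\tau\ge1+\delta$, and $\beta=1/(1-\delta)$ for $\tau\le1-\delta$. At the endpoint $\tau=1/\beta$, the bracket tends to $\frac12(\tau+1/\tau)>1$, and it increases linearly as $\tau$ moves away from $1$. So the times with $|t/t_0-1|>\delta$ contribute at most $CR^4e^{-(1+c_\delta)mR}$ for some $c_\delta>0$. This is negligible when $\eps'<c_\delta$. For the other times, $R/(\kappa t)$ lies between $m/(1+\delta)$ and $m/(1-\delta)$. Since $\delta$ is arbitrary, \eqref{ratio} gives (ii). \qed

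\medskip\noindent\emph{Proof of Lemma \ref{lem3}.}
Let $a_*\in(0,1)$ be the essential supremum of $a$. Put $s_*=(1-a_*)/a_*$ and $\|u\|_*=\max\{\xi\cdot u:G(\xi)\le s_*\}$. If $G(\xi)<s_*$, then \eqref{chernoff} gives $r(x)\le C_\xi e^{-\xi\cdot x}$. This proves the exponential decay, and shows that $\limsup n^{-1}\log r(nu)\le-\|u\|_*$.

Let $\xi$ attain the maximum for some $u\ne0$. Then $u=\tau\nabla G(\xi)$ with $\tau>0$, and $\tau G^*(u/\tau)+\tau s_*=\|u\|_*$. Restrict \eqref{heat} to $t\in[n\tau,n\tau+1]$, and the expectation to $\{s\le s_*+\eps\}$, which has positive probability. By \eqref{local}, $\liminf n^{-1}\log r(nu)\ge-\|u\|_*-\eps\tau$. Hence $n^{-1}\log r(nu)\to-\|u\|_*$.

By continuity and the density of rational points, it remains to show that $\|\cdot\|_*$ is not constant on the unit sphere. If it were, the convex set $\{G\le s_*\}$ would be a ball, and $G$ would be constant on a sphere of radius $\varrho>0$. Let $z$ be a point of maximal norm in the support of $S$, let $e=z/|z|$, and let $e'$ be a unit vector orthogonal to $e$. The entire function $\omega\mapsto G(\varrho e\cos\omega+\varrho e'\sin\omega)$ would be constant on the real line, hence everywhere. At $\omega=iT$, the term of $G$ coming from a point $z'$ has modulus $P(S=z')\exp(\varrho\,e\cdot z'\cosh T)$. Since $e\cdot z'<|z|$ for $z'\ne z$, the term of $z$ dominates and tends to infinity with $T$. This is a contradiction. \qed

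\section{Proof of Proposition \ref{prop1}}\label{appC}

For $\tau\ge\frac12$, $n\in\Z$, $z=n/\sqrt\tau$ and any fixed $L>0$, we have the Edgeworth expansion
\[
e^{-\tau}I_n(\tau)=\frac{e^{-z^2/2}}{\sqrt{2\pi\tau}}\Big(1+\frac{z^4-6z^2+3}{24\tau}\Big)+O\big(\tau^{-5/2}(1+|z|)^{-L}\big).
\]
Indeed, the left side is the $n$th Fourier coefficient of $e^{-\tau(1-\cos\lambda)}$. Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and supported in $(-\pi,\pi)$. The part multiplied by $1-\chi$ contributes $O(e^{-c\tau}(1+|n|)^{-L})$. In the other part, replace $\lambda$ by $\lambda/\sqrt\tau$. The resulting function differs from $e^{-\lambda^2/2}(1+\lambda^4/(24\tau))$ by $O(\tau^{-2})$ in $L^1(\mathbb R)$, and the same holds for each derivative. Integration by parts gives the stated remainder.

Multiplying two such expansions, and using $x_1^4+x_2^4=R^4(3+\cos4\phi_x)/4$, we obtain for $t\ge1$
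\begin{equation}\label{edge}
p_t(x)=\frac{e^{-R^2/t}}{\pi t}\Big(1+\frac1{2t}-\frac{R^2}{t^2}+\frac{R^4(3+\cos4\phi_x)}{12t^3}\Big)+O\big(t^{-3}(1+R/\sqrt t)^{-L}\big).
\end{equation}
The assumptions on $\Phi$ give $g(t)\sim c\,t^{-\alpha}$ as $t\to\infty$, for some $c>0$. For $t\le1$ we have $g(t)\le C/t$ and $p_t(x)\le t^n/n!$, where $n=|x_1|+|x_2|$. These times contribute less than any power of $R$ to \eqref{mix}. If $L>2\alpha+4$, the remainder in \eqref{edge} contributes $O(R^{-2\alpha-4})$. The change of variable $t=R^2/u$ and dominated convergence now give
\[
r(y)\sim\frac c\pi\,\Gamma(\alpha)R^{-2\alpha},\qquad
r(x)-r(y)=\frac c\pi\,\frac{\Gamma(\alpha+3)}{12}\,R^{-2\alpha-2}\big(\cos4\phi_x-\cos4\phi_y+o(1)\big),
\]
because the radial terms of \eqref{edge} cancel in the difference. Dividing the second relation by the first proves the proposition. \qed

\begin{thebibliography}{99}

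\bibitem[Amos(1974)]{amos74}
Amos, D.~E. (1974). Computation of modified Bessel functions and their ratios. \emph{Math. Comp.}, 28:239--251.

\bibitem[Azomahou(2009)]{azomahou}
Azomahou, T. (2009). Memory properties and aggregation of spatial autoregressive models. \emph{J. Statist. Plann. Inference}, 139:2581--2597.

\bibitem[Bingham et~al.(1987)]{bgt}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Fukai and Uchiyama(1996)]{fu96}
Fukai, Y. and Uchiyama, K. (1996). Potential kernel for two-dimensional random walk. \emph{Ann. Probab.}, 24:1979--1992.

\bibitem[Granger(1980)]{granger80}
Granger, C.~W.~J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics}, 14:227--238.

\bibitem[Hartman and Watson(1974)]{hw74}
Hartman, P. and Watson, G.~S. (1974). ``Normal'' distribution functions on spheres and the modified Bessel functions. \emph{Ann. Probab.}, 2:593--607.

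\bibitem[Lavancier(2006)]{lav06}
Lavancier, F. (2006). Long memory random fields. In \emph{Dependence in Probability and Statistics}, Lecture Notes in Statistics 187, pages 195--220. Springer.

\bibitem[Lavancier(2011)]{lav11}
Lavancier, F. (2011). Aggregation of isotropic autoregressive fields. arXiv:1106.2674.

\bibitem[Liu and Slade(2026)]{ls26}
Liu, Y. and Slade, G. (2026). Crossover from subcritical to critical decay: random walk, self-avoiding walk, percolation. arXiv:2605.15545.

\bibitem[Michta and Slade(2022)]{ms22}
Michta, E. and Slade, G. (2022). Asymptotic behaviour of the lattice Green function. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 19:957--981. arXiv:2101.04717.

\bibitem[Puplinskait\.e and Surgailis(2016)]{ps16}
Puplinskait\.e, D. and Surgailis, D. (2016). Aggregation of autoregressive random fields and anisotropic long-range dependence. \emph{Bernoulli}, 22:2401--2441.

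\bibitem[Richter(1957)]{richter57}
Richter, W. (1957). Local limit theorems for large deviations. \emph{Theory Probab. Appl.}, 2:206--220.

\bibitem[Robinson(1978)]{robinson78}
Robinson, P.~M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scand. J. Statist.}, 5:163--168.

\bibitem[Whittle(1954)]{whittle54}
Whittle, P. (1954). On stationary processes in the plane. \emph{Biometrika}, 41:434--449.

\bibitem[Yor(1980)]{yor80}
Yor, M. (1980). Loi de l'indice du lacet brownien, et distribution de Hartman--Watson. \emph{Z. Wahrsch. Verw. Gebiete}, 53:71--95.

\end{thebibliography}

\end{document}
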